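# Optimal Rates for Learning Maximal State-Action Control Barrier Functions of Almost Every Smooth, Locally Invertible System

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state-action control barrier function (SACBF) filters control inputs without using a model at runtime. We determine how much of the maximal safety filter must be given up when an SACBF is learned and is required to be safe for all time. We consider deterministic discrete-time systems with $n$ states, $m$ box-constrained inputs, and a bounded Lipschitz state constraint. The dynamics are $C^s$, $s\ge3$, with invertible state Jacobian. For almost every such system and constraint level, we prove that persistent errors of size $\delta$ affect the safety of only a volume $O(\delta)$ of states. No controllability, stability, expert controller, or discounting is assumed. For these systems, a fitted value iteration with uniform regression error $\varepsilon$ terminates with a valid SACBF that rejects a volume $O(\varepsilon)$ of safe state-action pairs. Given a smoothness bound, $K$ adaptively chosen noise-free transitions reduce this volume to $O(K^{-s/(n+m-1)})$. The exponent is optimal for nontrivial filters, whereas the best exponent that samples fixed in advance can guarantee is $s/(n+m)$. The constants depend on the system.

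## I. Introduction

### A. Background

A safety filter removes the inputs after which a constraint violation would be unavoidable. An SACBF [2] does this by scoring state-action pairs, so no prediction is needed online. He, Shi, van den Boom, and De Schutter [1] learn SACBFs from transition data. They prove error-to-state safety when an expert controller or a barrier function is available. Their reinforcement learning (RL) approach needs neither and targets the maximal safe set, but it falls outside their analysis. They leave open how to reduce the sample complexity, and how to obtain both safety and convergence from a value-based SACBF.

The difficulty is the infinite horizon. Discounting the safety Bellman equation [3] gives a contraction, but a stationary contractive backup that is sound on every system cannot assign any state a strict safety margin [4]. Recent analyses cover a finite time-to-go [5] or finite state spaces [6]. On a continuous state space, an arbitrarily small error can accumulate until the entire safe set is lost.

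The same obstacle arises with a known model. The viability kernel algorithm [7] converges from outside. Its linear error estimates require shadowing and stability hypotheses [8], and linear dependence on the constraints can fail [9]. Invariant inner approximations are available for controllable linear systems [10] and under an assumed robustness margin [11]. Such hypotheses are hard to check for an unknown nonlinear system. We show that they can be dispensed with for almost every smooth, locally invertible system, and that the resulting rate is linear.

### B. Contributions

Our results hold under Assumption 1 below.

(1) For almost every system and constraint level, the gap between the optimistic and the robust safe set has volume linear in the error (Theorem 1). This extends error-to-state safety, in volume, to the maximal safe set. To our knowledge, no rate was previously known in this generality.

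(2) We give two learners whose outputs are valid SACBFs on every system. One needs a bound on the regression error, and the other a bound on the $C^s$ norm. For almost every system and level, their losses are $O(\varepsilon)$ and $O(K^{-s/(n+m-1)})$, respectively (Theorem 2).

(3) We prove matching lower bounds for adaptive and for non-adaptive sampling, provided the maximal filter is nontrivial (Theorem 3). Thus, typically, the filter can be learned with a better exponent than the dynamics themselves.

## II. Preliminaries and problem formulation

### A. Problem formulation

Consider
$$x_{t+1}=f(x_t,u_t),\qquad x_t\in X_c:=\{x\in\mathbb R^n: h(x)\le c\},\qquad u_t\in U:=[-1,1]^m, \tag{1}$$
with $n,m\ge1$. We write $z=(x,u)$ and $d=n+m$. The closed Euclidean ball is $\mathbb B(x,\delta)$, and $\operatorname{vol}$ is Lebesgue outer measure.

**Assumption 1.** The function $h$ is 1-Lipschitz, and $c$ lies in an open interval $I$. A compact box $\mathcal Z=\mathcal X\times\mathcal U$ contains $X_c\times U$ in its interior for all $c\in I$. For an integer $s\ge3$, the map $f$ belongs to the open set $\mathcal F\subset C^s(\mathcal Z,\mathbb R^n)$ of maps whose Jacobian $\partial_xf$ is everywhere invertible.

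Invertibility holds for zero-order-hold discretizations of smooth differential equations, and for Euler discretizations with a small step.

The *maximal safe set* $\mathcal S^*$ consists of the initial states of infinite solutions of (1). The *maximal filter* is $\mathcal A^*:=\{z\in X_c\times U:f(z)\in\mathcal S^*\}$. The learner knows the constraints and obtains exact values $f(z)$, $z\in\mathcal Z$, from a simulator.

### B. State-action control barrier functions

**Definition 1 (SACBF [1], [2]).** A function $Q(x,u)$ is an *SACBF* with safe set $\mathcal S_Q\subseteq X_c$ if its set of admitted pairs
$$\mathcal A_Q:=\{z\in\mathcal S_Q\times U:Q(z)\le0\}$$
contains a pair $(x,u)$ for each $x\in\mathcal S_Q$, and $f(\mathcal A_Q)\subseteq\mathcal S_Q$. Its *loss* is $\operatorname{vol}(\mathcal A^*\setminus\mathcal A_Q)$.

Unlike [1], we allow $\mathcal S_Q=\emptyset$. A controller that uses only admitted pairs satisfies the constraints forever. Hence $\mathcal S_Q\subseteq\mathcal S^*$ and $\mathcal A_Q\subseteq\mathcal A^*$.

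**Problem:** How small can the loss of a valid SACBF be, for a given learning error or number of samples?

**Definition 2.** A *$\delta$-chain* is an infinite sequence with $z_t\in X_{c+\delta}\times U$ and $|x_{t+1}-f(z_t)|\le\delta$. The *optimistic safe set* $\mathcal S^+_\delta(f,c)$ consists of the initial states of $\delta$-chains. The *robust safe set* $\mathcal S^-_\delta(f,c)$ is the largest $S\subseteq X_{c-\delta}$ in which each $x$ has an input $u\in U$ with $\mathbb B(f(x,u),\delta)\subseteq S$. The *gap* is $G_\delta:=\mathcal S^+_\delta\setminus\mathcal S^-_\delta$.

We always take $\delta$ small enough that $c+\delta\in I$. Clearly $\mathcal S^-_\delta\subseteq\mathcal S^*\subseteq\mathcal S^+_\delta$. Let $\Gamma_\delta$ be the set of $z\in X_c\times U$ for which $\mathbb B(f(z),\delta)$ meets $\mathcal S^+_\delta$ and is not contained in $\mathcal S^-_\delta$.

**Lemma 1.** There is a constant $C$ such that, for small $\delta$, the $\delta$-neighborhood of $\Gamma_\delta$ has volume at most $C\operatorname{vol}G_{C\delta}$.

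*Proof.* Let $L$ be a Lipschitz constant of $f$, and let $|y-x|\le\eta$. If $x\in\mathcal S^+_\eta$, then $y\in\mathcal S^+_{(L+2)\eta}$, by replacing the first state of a chain. If $y\in\mathcal S^-_{(L+2)\eta}$, then $x\in\mathcal S^-_\eta$, by using the input of $y$. Taking $\eta=(L+1)\delta$ shows that $f$ maps the neighborhood into $G_{(L+2)\eta}$. Finally, $z\mapsto(f(z),u)$ is a local diffeomorphism on a compact set, so $\operatorname{vol}f^{-1}(G)\le C\operatorname{vol}G$ for every $G$. ∎

### C. Almost every system

**Definition 3.** Let $p_1,p_2,\dots$ enumerate the monomial maps $z\mapsto z^\alpha e_i$. Take $f^\circ\in C^s$ and numbers $\sigma_j>0$ with $\sum_j\sigma_j\|p_j\|_{C^s}<\infty$. Put $f=f^\circ+\sum_j\theta_jp_j$, with independent $\theta_j$ uniform on $[-\sigma_j,\sigma_j]$, and draw $c$ independently from a density on $I$. A property holds for *almost every* $(f,c)$ if, for all these choices, the probability that $f\in\mathcal F$ and the property fails is zero.

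The nominal system $f^\circ$ is arbitrary, and the perturbation may be arbitrarily small. This is a form of prevalence [12]. By Fubini's theorem, a measurable set is negligible if it is Lebesgue null on every translate of some finite-dimensional space of pairs (polynomial, level). All exceptional sets below are Borel sets or projections of Borel sets, and hence measurable.

## III. Learning state-action control barrier functions

The two methods in this section are safe on every system. Their losses are bounded in Section V.

### A. Learning SACBFs via RL

We adapt the inner set iteration of Rungger and Tabuada [10] to fitted Q iteration. Start with $S_0=X_c$, and put $V_k(x):=-\operatorname{dist}(x,\mathbb R^n\setminus S_k)$. Fit a continuous function $Q_k(x,u)$ to the targets $V_k(x^+)$, where $x^+$ is the observed successor. Then set
$$S_{k+1}:=\{x\in S_k:\min_{u\in U}Q_k(x,u)\le-2\varepsilon\}. \tag{2}$$
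Stop as soon as $\{V_k\le-\varepsilon\}\subseteq S_{k+1}$, and return $Q=Q_k+2\varepsilon$ with $\mathcal S_Q=S_{k+1}$.

**Proposition 1.** Suppose that $|Q_k-V_k\circ f|\le\varepsilon$ on $X_c\times U$ for all $k$. Then the iteration stops after $O(\varepsilon^{-n})$ steps with an SACBF. Moreover, $\mathcal S^-_{3\varepsilon}\subseteq\mathcal S_Q$ and $\mathcal A^*\setminus\mathcal A_Q\subseteq\Gamma_{3\varepsilon}$.

*Proof.* If step $k$ does not stop, there is a point $y_k\notin S_{k+1}$ with $V_k(y_k)\le-\varepsilon$. The sets $S_k$ decrease, so these points are $\varepsilon$-separated. This bounds their number. At termination, an admitted pair satisfies $V_k(f(z))\le-\varepsilon$, so $f(z)\in S_{k+1}$. Together with (2), this gives an SACBF.

If $\mathbb B(f(z),3\varepsilon)\subseteq S_k$, then $Q_k(z)\le-2\varepsilon$. By induction, $\mathcal S^-_{3\varepsilon}\subseteq S_k$ for all $k$. A pair in $\mathcal A^*\setminus\Gamma_{3\varepsilon}$ therefore satisfies $Q_k(z)\le-2\varepsilon$ for all $k$, and is admitted. ∎

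### B. Learning SACBFs by adaptive sampling

Now suppose that a bound $\|f\|_{C^s}\le R$ is known. We refine only where safety is undecided, a familiar idea in viability computations [13] and active learning [14].

Divide $\mathcal Z$ into dyadic cells, of diameter $\eta_k$ at level $k$. To *sample* a cell, we evaluate $f$ on a regular tensor grid of $s^d$ points in it. The interpolating polynomial $\hat f$ has error at most $\varepsilon_k:=C_{s,d}R\eta_k^s$ on the cell.

Stage 0 samples $\mathcal Z$. Stage $k$ then proceeds as follows.

1. For $z\in X_c\times U$, let $F_k(z)$ be the intersection of the balls $\mathbb B(\hat f(z),\varepsilon_j)$ over all sampled cells containing $z$, where $j$ is the level of the cell.
2. Let $\underline S_k$ be the largest $S\subseteq X_c$ in which each $x$ has an input with $F_k(x,u)\subseteq S$. Define $\overline S_k$ likewise, with the condition $F_k(x,u)\cap S\ne\emptyset$.
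3. Call $z$ *accepted* if $F_k(z)\subseteq\underline S_k$, *rejected* if $F_k(z)\cap\overline S_k=\emptyset$, and *undecided* otherwise.
4. Output $\mathcal S_Q=\underline S_k$, with $Q=0$ on accepted pairs and $Q=1$ elsewhere.
5. For stage $k+1$, sample every cell of level $k+1$ that contains an undecided pair.

The *grid version* samples all cells at every stage.

**Proposition 2.** In both versions, every output is an SACBF, and all pairs in $\mathcal A^*\setminus\mathcal A_Q$ are undecided. For large $k$, the pairs undecided at stage $k$ lie in $\Gamma_{2\varepsilon_k}$.

*Proof.* Since $f(z)\in F_k(z)\subseteq F_{k-1}(z)$, we have
$$\underline S_{k-1}\subseteq\underline S_k\subseteq\mathcal S^*\subseteq\overline S_k\subseteq\overline S_{k-1}.$$
Decisions are therefore correct and permanent. By maximality, the state of an accepted pair lies in $\underline S_k$. This proves the first sentence.

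Put $\delta=2\varepsilon_k$. Every pair not decided before stage $k$ satisfies
$$F_k(z)\subseteq\mathbb B(f(z),\delta). \tag{3}$$
From any point of $\overline S_k$ there is a sequence with $x_{t+1}\in F_k(z_t)\cap\overline S_k$. None of its pairs is rejected. At its first accepted pair, if there is one, continue along a true safe trajectory. By (3), this gives a $\delta$-chain, so $\overline S_k\subseteq\mathcal S^+_\delta$.

Similarly, a state in $\mathcal S^-_\delta$ and its robust input form a pair that is accepted or satisfies (3). Thus $\mathcal S^-_\delta\cup\underline S_k$ has the property defining $\underline S_k$, and $\mathcal S^-_\delta\subseteq\underline S_k$. These two inclusions and (3) prove the last claim. ∎

## IV. Performance analysis and guarantee under learning errors

Both losses are controlled by the gap, which is the subject of our main result.

**Theorem 1 (Error-to-state safety of the maximal safe set).** Under Assumption 1, for almost every $(f,c)$ there is a constant $C$ such that
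$$\operatorname{vol}(\mathcal S^+_\delta\setminus\mathcal S^-_\delta)\le C\delta\qquad\text{for all sufficiently small }\delta>0.$$

The proof occupies this section. Where the linearization along a trajectory is controllable, errors can be corrected at proportional cost. Elsewhere, second-order terms may correct them in one half-space only. A small change of $f$ pushes the errors into that half-space, unless the trajectory visits the same place twice with incompatible half-spaces. In that case we close it into a loop, using a connection that stays strictly inside the state constraint. Thus each point of the gap becomes robustly safe after a change of size $O(\delta)$ in one of finitely many directions. A covering argument then bounds the volume.

Distances between systems are measured in $C^2$. Distances between finite trajectories are maxima over their states and inputs.

### A. Singular paths

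Fix $(f,c)$. A state is *active* if $h(x)=c$. An *edge* is a pair $z\in X_c\times U$ with $f(z)\in X_c$. It has tail $x$, head $f(z)$, and derivatives $A=\partial_xf(z)$, $B=\partial_uf(z)$, $H=D^2f(z)$. An input coordinate is *free* if $|u^i|<1$.

A *path* is a sequence of consecutive edges, with states $x_0,\dots,x_\ell$. Its end-point map $E$ sends the inputs to $x_\ell$, with $x_0$ fixed and the constraints ignored. An *adjoint* is a sequence of nonzero row vectors with $\lambda_t=\lambda_{t+1}A_t$. It is *singular* if $\lambda_{t+1}B_t=0$ for all $t$, that is, if $\lambda_\ell DE=0$. A path is singular if it has such an adjoint, and its *corank* is that of $DE$. By the chain rule,
$$\lambda_\ell D^2E[\xi,\xi']=\sum_t\lambda_{t+1}H_t[\zeta_t,\zeta'_t], \tag{4}$$
where $\zeta_t,\zeta_t'$ are the first variations of $z_t$ caused by the input variations $\xi,\xi'$.

**Definition 4.** A *fold* is a path of corank one, with no active state and all input coordinates free, for which (4), with $\lambda$ singular, does not vanish identically on $\ker DE$. A singular adjoint $\lambda$ is *positive* on the fold if $\lambda_\ell D^2E[\xi,\xi]>0$ for some $\xi\in\ker DE$. It is *negative* if $-\lambda$ is positive.

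A *walk* from $(x,\lambda)$, with $\lambda\neq0$, traverses edges forward or backward and transports the covector by $\lambda_{\rm tail}=\lambda_{\rm head}A$. It is *critical* if $\lambda_{\rm head}B$ vanishes in the free coordinates at every traversal. A *critical graph* at $(x,\lambda)$ is a finite union of critical walks from $(x,\lambda)$. Its cycle rank is the number of edges, minus the number of states, plus one.

The next lemma uses the dimension counting of [15]. A continuous-time counterpart of its corank-one conclusion appears in [16].

**Lemma 2.** For almost every $(f,c)$, the following hold.

(i) Every critical graph has cycle rank at most one and at most $2n-1$ active states.

(ii) A singular path with distinct states has at most $2n-1$ state-disjoint subpaths of length $n$ that are not folds.

(iii) Suppose that $n$ turns around a simple cycle based at $x$ have a singular adjoint starting at $\lambda$. Then $\lambda$ is a left eigenvector of the state Jacobian $\Phi$ of one turn, $2n$ turns form a fold, and no critical graph at $(x,\lambda)$ has an active state.

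*Proof.* Fix a level at which the monotone function $c\mapsto\operatorname{vol}X_c$ has a finite derivative. The $\delta$-neighborhood of $\{h=c\}$ then has volume $O(\delta)$. Hence this set has upper box dimension at most $n-1$.

*A counting principle.* A *pattern* prescribes:

- a connected graph with $\mathsf v$ distinct states and $\mathsf e\ge1$ distinct edges;
- $\mathsf a$ states that must be active;
- the saturated input coordinates and their signs, leaving $\mathsf k$ free coordinates in total;
- a semialgebraic set, of codimension at least $\mathsf b$, that must contain $(A_e,B_e,H_e)_e$.

We claim that a pattern is absent for almost every $f$ unless
$$n(\mathsf e-\mathsf v)+\mathsf a+\mathsf b\le\mathsf k. \tag{5}$$

Let $\mathsf j$ be the dimension of the space of 2-jets at $\mathsf e$ points. The states and free inputs determine the edges and the values of the dynamics on them. The admissible tuples of edges and 2-jets thus have Hausdorff dimension at most
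$$(n\mathsf v-\mathsf a+\mathsf k)+(\mathsf j-n\mathsf e-\mathsf b),$$
which is less than $\mathsf j$ if (5) fails.

Polynomial maps $p$ of degree at most $3\mathsf e$ interpolate arbitrary 2-jets at distinct points. Locally in the edges, some $\mathsf j$ coefficients of $p$ are therefore a locally Lipschitz function of the edges, the 2-jets of $f+p$, and the remaining coefficients. Here we use $f\in C^3$. For fixed remaining coefficients, the admissible tuples have a null image in $\mathbb R^{\mathsf j}$. This proves the claim. Only countably many patterns are used below.

*(i)* For each edge, designate a critical walk that ends by traversing it. Fix the matrices $A_e$ and the line spanned by the initial covector. Criticality then imposes $\mathsf k$ independent linear conditions on the $B_e$. The line has $n-1$ parameters, so we may take $\mathsf b=\mathsf k-(n-1)$. For cycle rank $\beta$, (5) becomes $n\beta+\mathsf a\le2n-1$.

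*(ii)* We use the same count with $\beta=0$, and show that each subpath that is not a fold adds one to $\mathsf a$ or to $\mathsf b$. An active state adds one to $\mathsf a$. A saturated coordinate adds one to $\mathsf b$, since $\lambda_{t+1}B_t$ vanishes in that coordinate too.

In the remaining case, either $DE$ has rank below $n-1$, or it has rank $n-1$ and (4) vanishes on its kernel. The first is a proper algebraic condition, because the columns of $DE$ can be arbitrary vectors annihilated by the final covector. In the second case the kernel contains some $\xi\ne0$, and (4) gives a nontrivial linear condition on the $H_t$. Disjoint subpaths involve different edges, so their conditions add.

*(iii)* Let the cycle have $p$ edges. Let $W$ be the span of the initial covectors of the singular adjoints of $n$ turns, and let $j=\dim W$. By the Cayley–Hamilton theorem, $W\Phi=W$.

For a given $W$, this invariance imposes $j(n-j)$ conditions on the $A_e$, which equals the number of parameters of $W$. Singularity imposes $jmp$ conditions on the $B_e$. Thus $\mathsf b=jmp$, while $\mathsf e=\mathsf v$ and $\mathsf k\le mp$. By (5), we have $j=1$, all inputs are free, no state is active, and no further independent condition can hold. If critical walks from $(x,\lambda)$ are attached, we may take $\mathsf b=\mathsf k$, and $\mathsf e\ge\mathsf v$. Again $\mathsf a=0$.

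It remains to show that the vanishing of (4) on the kernel for $2n$ turns is a further condition. Choose $\xi\ne0$ in the kernel for $n$ turns and extend it by zero, so that $\zeta_t=0$ for $t\ge np$. Choose an edge that is used at some time with $\zeta_t\ne0$, and let $t'\le t''$ be the first and last such times. Let $\xi'$ be $\xi$ delayed by $t''-t'$. Both variations lie in the kernel for $2n$ turns. The Hessian $H$ of the chosen edge enters (4) only through $\lambda_{t''+1}H[\zeta_{t''},\zeta_{t'}]$, which is a nonzero linear function of $H$. ∎

In Lemmas 3–5, $(f,c)$ satisfies the conclusions of Lemma 2.

**Definition 5.** A path is *flexible* if it is not singular, or if it has a singular adjoint that is positive on one of its folds and negative on one of its folds. Otherwise it is *rigid*.

**Lemma 3.** There are integers $N_0$ and $N\ge2N_0$ with the following properties.

(i) Every singular path of length at least $N_0$ contains a fold and has corank one. If it is rigid, we choose its singular adjoint to be positive on its folds, and write $\hat\lambda_t=\lambda_t/|\lambda_t|$.

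(ii) The rigid paths of length $3N$ form a compact set $\mathcal R$, on which $\hat\lambda_t$ is continuous.

(iii) Every path in $\mathcal R$ has an *anchor time* $\tau\in(N,2N)$ and an integer $q\le N/2$ such that:

- (A1) the subpaths on $[\tau-q,\tau]$ and $[\tau,\tau+q]$ are folds;
- (A2) no critical walk of at most $N_0$ steps from $(x_\tau,\hat\lambda_\tau)$ visits an active state;
- (A3) if $|t-\tau|\le N_0+q$ and $x_t=x_\tau$, then $\hat\lambda_t=\hat\lambda_\tau$.

*Proof.* By Lemma 2(i), the graph of a singular path has at most one cycle. If a state repeats, this cycle is directed, and every closed directed walk consists of whole turns around it. The path then follows the cycle from its first visit to its last, and has distinct states before and after. Hence, for any $\Lambda$, a singular path of length $(4n+2)\Lambda$ contains either $\Lambda$ consecutive distinct states or $4n$ consecutive turns around a simple cycle.

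*(i)* Take $\Lambda=2n(n+1)$ and apply Lemma 2(ii) or (iii) to obtain a fold. A singular adjoint is determined by its restriction to this fold, so the corank is one.

*(ii)* A limit of paths in $\mathcal R$ is singular. Along a subsequence, their oriented adjoints converge to a singular adjoint $\lambda$ of the limit. Suppose that $\lambda$ is negative on a fold. The corresponding nearby subpaths have corank one, so their kernels converge. They are therefore folds on which the oriented adjoint is negative, a contradiction. Thus the limit is rigid and $\lambda$ is its oriented adjoint.

*(iii)* Apply the dichotomy to the subpath on $[N,2N]$, with $\Lambda$ large and $N$ larger still.

Suppose first that there is a stretch of $\Lambda$ distinct states, and take $q=n$. Property (A3) holds at distance at least $N_0+n$ from its ends. By Lemma 2(ii), at most $(2n-1)(2n+1)$ subpaths of length $n$ are not folds, and each excludes at most two times from (A1).

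For every time that fails (A2), attach an offending walk to the stretch. This gives a critical graph. It has a spanning tree that contains the stretch and omits at most one edge. Each offending state is within tree distance $N_0$ of an active state or of an end of the omitted edge. There are thus at most $(2n+1)(2N_0+1)$ offending states. For large $\Lambda$, some time satisfies (A1)–(A3).

Suppose instead that there are $4n$ turns of period $p$. Take $\tau$ at their midpoint and $q=2np$. Lemma 2(iii) gives (A1) and (A2). One turn multiplies the adjoint by a scalar. This scalar is positive, since otherwise a fold and its shift by one turn would make the path flexible. Any two visits to $x_\tau$ differ by whole turns, which gives (A3). ∎

### B. Correcting errors and closing loops

The next lemma is a parameter-dependent form of a standard second-order argument; see [17, Ch. 20].

**Lemma 4.** Let $\gamma$ be a path and $\kappa\in(0,1]$. There is a constant $C$ with the following property. Consider a system $g$ and a trajectory of $g$ within $1/C$ of $f$ and $\gamma$, respectively, and let $|\Delta|\le1/C$. Suppose that either

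(a) a singular adjoint of $\gamma$ with $|\lambda_\ell|=1$ is positive on a fold, and $\lambda_\ell\Delta\ge\kappa|\Delta|$; or

(b) $\gamma$ is flexible.

Then an input change of size at most $C|\Delta|^{1/2}$ moves the final state by exactly $\Delta$. Each pair $z_t$ either moves by at most $C|\Delta|$ or ends up in $X_{c-1/C}\times U$. If $\gamma$ is singular, only inputs of folds are changed.

*Proof.* (a) Let $\tilde E$ be the displacement of the final state, as a function of the change in the inputs of the fold. For $(f,\gamma)$ itself, $D\tilde E(0)$ maps some subspace $Y$ isomorphically onto $\ker\lambda_\ell$. Moreover, $\lambda_\ell D^2\tilde E(0)[\xi,\xi]=4\alpha>0$ for some $\xi$ in its kernel.

Let $\Pi$ be the orthogonal projection onto $\ker\lambda_\ell$. By the implicit function theorem, the equation $\Pi\tilde E(\sigma\xi+w)=y$ has a local solution $w(\sigma,y)\in Y$, uniformly for nearby data. Put $\phi(\sigma,y)=\lambda_\ell\tilde E(\sigma\xi+w(\sigma,y))$, so that $\phi(0,0)=0$. For $(f,\gamma)$ we have $\phi_y(0,0)=0$ and $\phi_{\sigma\sigma}(0,0)=4\alpha$. For nearby data, $|\phi_y|\le\kappa$ and $\phi_{\sigma\sigma}\ge2\alpha$ on a fixed neighborhood of the origin.

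Take $y=\Pi\Delta$. Then $|\phi(0,y)|\le\kappa|\Delta|\le\lambda_\ell\Delta$. For one of the two values $\sigma=\pm(2|\Delta|/\alpha)^{1/2}$,
$$\phi(\sigma,y)\ge\phi(0,y)+\alpha\sigma^2\ge|\Delta|\ge\lambda_\ell\Delta.$$
The intermediate value theorem gives the required input change.

Pairs before the fold are unchanged. Pairs in the fold remain strictly feasible. Pairs after it move by $O(|\Delta|)$, because their inputs are unchanged and each step is locally invertible.

(b) If $\gamma$ is not singular, $E$ is a submersion and an input change of size $O(|\Delta|)$ suffices. Otherwise, normalize the adjoint in Definition 5 so that $|\lambda_\ell|=1$. Apply (a) with $\kappa=1/3$ twice: first to $\Delta+2|\Delta|\lambda_\ell^\top$ with the adjoint $\lambda$, and then to $-2|\Delta|\lambda_\ell^\top$ with the adjoint $-\lambda$. ∎

For an infinite sequence $(z_t)$ and $k\ge1$, *window* $k$ is its restriction to $[(k-1)N,(k+2)N]$. The *core* of this window is $[kN,(k+1)N]$, except that the first core is $[0,2N]$. *Core times* exclude the left endpoint. When a window is compared with a path, the time of the path is shifted accordingly.

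The next lemma plays the role of the crossing argument in Mather's graph theorem [18].

**Lemma 5 (Closing).** Let $\gamma\in\mathcal R$ have anchor state $a=x_\tau$, and put $\nu=\hat\lambda_\tau^\top$. There is $\rho_\gamma>0$ with the following property.

Suppose that a window of some sequence is within $\rho_\gamma$ of $\gamma$, with shifted anchor time $\bar\tau$. Suppose that $t$ is a core time of a window within $\rho_\gamma$ of some $\gamma'\in\mathcal R$, and that
$$|x_t-a|\le\rho_\gamma,\qquad\hat\lambda'_t\nu\le1/2. \tag{6}$$
Then there are times $t_-,t_+$ with
$$\min(t,\bar\tau)<t_-\le t_+<\max(t,\bar\tau)$$
such that every system within $\rho_\gamma$ of $f$ can be steered from any point of $\mathbb B(x_{t_+},\rho_\gamma)$ to any point of $\mathbb B(x_{t_-},\rho_\gamma)$. The steering takes a fixed number of steps between $1$ and $N$, with inputs in $U$ and intermediate states in $X_{c-\rho_\gamma}$.

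*Proof.* Suppose that there are counterexamples with $\rho_\gamma\to0$. Pass to a subsequence along which $\gamma'$ converges and the position of $t$ in its window is fixed. In the limit, $x'_t=a$ and $\hat\lambda'_t\ne\nu^\top$. We may also assume that $t-\bar\tau$ either is a constant of modulus at most $N_0+q$, or has constant sign and larger modulus.

In the first case, the two windows are equal or consecutive. The limit paths then coincide on at least $2N$ steps, which include time $t$ and contain a fold. Their oriented adjoints agree there, contradicting (A3).

Now let $t-\bar\tau>N_0+q$. Walk backward along $\gamma'$ from $(a,\nu^\top)$ for $N_0$ steps. There are two possibilities.

*Some edge is not critical.* Let the first one be the $p$th. Concatenate $\gamma'[t-p,t]$ with the fold $\gamma[\tau,\tau+q]$. By (A1) and (A2), all intermediate states are inactive. A covector that annihilates all variations of the free inputs must be singular on the fold, and hence a multiple of the transported covector. The noncritical edge forces it to be zero. The end-point map is therefore a submersion in the free inputs.

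*All $N_0$ edges are critical.* Take $p=N_0$ and form the same concatenation. All its states are inactive. The path $\gamma'[t-p,t]$ contains a fold. Its inputs are free, so the transported covector is singular on it. Corank one gives $\hat\lambda'_t=-\nu^\top$. The concatenation thus has a singular adjoint that is negative on one fold and positive on another, and Lemma 4(b) applies.

In either case, small changes of free inputs connect any two states near the ends of the concatenation, for every system near $f$. The inputs stay in $U$, and the intermediate states keep a fixed margin. The conclusion therefore holds far along the subsequence, with $t_+=t-p$ and $t_-=\bar\tau+q$. This is a contradiction.

If $\bar\tau-t>N_0+q$, walk forward along $\gamma'$ and concatenate $\gamma[\tau-q,\tau]$ with $\gamma'[t,t+p]$. The same argument applies with $t_+=\bar\tau-q$ and $t_-=t+p$. ∎

### C. From optimistic to robust safety

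**Proposition 3.** Let $(f_0,c_0)$ satisfy the conclusions of Lemma 2. There are a neighborhood $\mathcal N$ of it, constants $C,\delta_0>0$, and finitely many polynomial maps $v_j$ with the following property. If $(f,c)\in\mathcal N$, $0<\delta\le\delta_0$, and $x\in\mathcal S^+_\delta(f,c)$, then for some $j$,
$$x\in\mathcal S^-_r(f+rv_j,\ c+Cr)\qquad\text{for all }r\in[\delta,\delta_0]. \tag{7}$$

*Proof.* Paths refer to $(f_0,c_0)$. We shrink $\mathcal N$ and $\delta_0$ whenever needed. All implied constants are independent of the chain and of $r$.

*Step 1: Constants.* Let $L\ge2$ bound $\|Dg\|$ and $\|(\partial_xg)^{-1}\|$ for $g$ near $f_0$. Put
$$T=19N,\quad M_0=2TL^T,\quad C_1=L^{2N}(M_0+2N),\quad M=8C_1L^{2N},\quad\kappa=L^{-4N}/16.$$
Cover $\mathcal R$ by finitely many balls with centers $\gamma_i$ and radii $\rho_i/8$, where $\rho_i=\rho_{\gamma_i}$. Let $a_i,\nu_i$ be the corresponding anchor data.

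By Lemma 3(ii), we can choose $\rho\le\min_i\rho_i/8$ so that the following hold on all of $\mathcal R$, for systems and trajectories within $2\rho$:

- Lemma 4(a) applies on $[N,2N]$ and on $[0,2N]$, with this $\kappa$, a uniform constant, and all sufficiently small $\Delta$.
- Replacing each $A_t$ by an average of $\partial_xg$ over such nearby points changes any product of at most $2N$ consecutive factors by at most $L^{-2N}/4$.

Fix a $\delta$-chain from $x$. Call a window *near-rigid* if it is within $\rho$ of a path in $\mathcal R$, and fix one such path. This assigns covectors $\hat\lambda_t$ to its core times. It also assigns a *type* $i$, such that the window is within $\rho_i/4$ of $\gamma_i$, and hence an anchor time.

By compactness, every other window is as close as we wish to a path at distance at least $\rho/2$ from $\mathcal R$. These paths are flexible and form a compact set. Lemma 4(b) thus applies uniformly to those windows.

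*Step 2: The route and the perturbation.* A *conflict* consists of the anchor time $\bar\tau$ of a window of type $i$ and a core time $t$ of a near-rigid window, such that (6) holds for $\gamma_i$.

If there is no conflict, put $t^*=\infty$ and let the *route* be the chain itself. Otherwise, choose a conflict that minimizes $t^*=\max(t,\bar\tau)$, and apply Lemma 5. The route follows the chain on $[0,t_+]$. It then alternates forever between a *bridge* from $x_{t_+}$ to $x_{t_-}$ and the chain on $[t_-,t_+]$. The pieces of the chain used by the route are its *legs*.

Let $\mathcal I$ be the set of types that have an anchor time before $t^*$. Choose smooth functions $\chi_i$ with values in $[0,1]$, equal to one on $\mathbb B(a_i,\rho_i/2)$ and to zero outside $\mathbb B(a_i,3\rho_i/4)$. Define
$$v(z)=-M\sum_{i\in\mathcal I}\chi_i(f_0(z))\,\nu_i,\qquad g=f+rv.$$
There are finitely many possible maps $v$, and the choice does not depend on $r$.

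We may assume that $|f_0(z_{t-1})-x_t|\le\rho$. By the minimality of $t^*$, every near-rigid core time $t<t^*$ satisfies
$$i\in\mathcal I,\quad\chi_i(f_0(z_{t-1}))>0\quad\Longrightarrow\quad\hat\lambda_t\nu_i>1/2. \tag{8}$$

*Step 3: Blocks.* A *correction interval* is a bridge, or a window that lies in one leg and is not near-rigid. A *clean core* is the core of a near-rigid window that lies in one leg. Every step of the route lies in a clean core or within $3N$ steps of a correction interval.

Select a maximal family of non-overlapping correction intervals. It includes all bridges. Every step outside the clean cores is then within $6N$ of a selected interval. Discard the clean cores that come within $6N$ of a selected interval.

Each component of the complement of the remaining cores lies within $8N$ of the selected intervals that it contains. Cut it midway between consecutive selected intervals. The route is now divided into *blocks* of length at most $T$. Each block is a clean core or contains exactly one selected interval.

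*Step 4: Crossing a block.* Start within $M_0r$ of the first state of a block. We claim that $g$ can be steered exactly to its last state, with all pairs in $X_{c+O(r)}\times(1+O(r))U$.

Suppose that the block contains a selected interval. Use the inputs of the chain before and after it. The interval is entered with an error $O(r)$. By local inversion of the later steps, its required final state is also within $O(r)$ of the chain. Lemma 4(b) or Lemma 5 makes the connection.

Suppose that the block is a clean core $[b,b']$. Apply the inputs of the chain to $g$, obtaining states $y_t=x_t+O(r)$. They satisfy
$$y_{t+1}-x_{t+1}=\bar A_t(y_t-x_t)+rv(z_t)+e_t,\qquad|e_t|\le\delta\le r,$$
where $\bar A_t$ averages $\partial_xg$ between $x_t$ and $y_t$. With $\bar\Phi_t=\bar A_{b'-1}\cdots\bar A_t$, the required correction is
$$\Delta:=x_{b'}-y_{b'}=rM\sum_{t=b+1}^{b'}\sum_{i\in\mathcal I}\chi_i(f_0(z_{t-1}))\,\bar\Phi_t\nu_i+e,\qquad|e|\le C_1r.$$
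Let $\Sigma$ be the sum of the weights $\chi_i$ in this expression. The anchor of the core itself contributes one, so $\Sigma\ge1$. By (8) and Step 1, every term of positive weight satisfies
$$\hat\lambda_{b'}\bar\Phi_t\nu_i\ge\frac{|\lambda_t|}{|\lambda_{b'}|}\hat\lambda_t\nu_i-\frac{L^{-2N}}4\ge\frac{L^{-2N}}4.$$
Hence $\hat\lambda_{b'}\Delta\ge rM\Sigma L^{-2N}/8$ and $|\Delta|\le2rM\Sigma L^{2N}$. Thus $\hat\lambda_{b'}\Delta\ge\kappa|\Delta|$ and $|\Delta|=O(r)$. Lemma 4(a) proves the claim.

*Step 5: Disturbances and input bounds.* Apply these inputs in open loop within each block, while disturbances of size at most $2r$ act at every step. The state stays within $M_0r$ of the planned state, so Step 4 applies again to the next block.

Let $S$ be the set of all states that can occur. It contains $x$. For a constant $C_2$, we have $S\subseteq X_{c+C_2r}$, and every $y\in S$ has an input $u\in U$ with
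$$\mathbb B\big(g(y,(1+C_2r)u),\,2r\big)\subseteq S.$$
Moreover,
$$g(y,(1+C_2r)u)=f(y,u)+r\big(v(y,u)+C_2\,\partial_uf(y,u)\,u\big)+O(r^2).$$
For each possible $v$, choose a polynomial map $v_j$ uniformly within $1/3$ of $v+C_2(\partial_uf_0)u$. After a final shrinking of $\mathcal N$ and $\delta_0$, the left side above is within $r$ of $(f+rv_j)(y,u)$. This gives (7) with $C=C_2+1$. ∎

### D. Proof of Theorem 1

By separability, countably many neighborhoods from Proposition 3 cover all pairs that satisfy Lemma 2. It suffices to treat one of them, $\mathcal N$. We may assume that the levels in $\mathcal N$ differ by at most $C\delta_0$.

Write $\omega=(f,c)$ and $w_j=(v_j,C)$. Let $G_{j,\delta}(\omega)$ be the set of points of $G_\delta(\omega)$ that satisfy (7) with index $j$. These finitely many sets cover $G_\delta(\omega)$. They are jointly Borel in $(x,\omega)$: the conditions $x\in\mathcal S^\pm_\delta(\omega)$ are closed, as one sees by taking limits of chains and upper limits of robustly invariant sets.

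Suppose that $\omega$ and $\omega+rw_j$ lie in $\mathcal N$, with $r\ge\max(\delta,\delta')$. By (7),
$$G_{j,\delta}(\omega)\subseteq\mathcal S^-_r(\omega+rw_j)\subseteq\mathcal S^-_{\delta'}(\omega+rw_j).$$
Therefore
$$G_{j,\delta}(\omega)\cap G_{j,\delta'}(\omega+rw_j)=\emptyset. \tag{9}$$

Fix a line $\sigma\mapsto\omega+\sigma w_j$ and a number $\Theta>0$. Consider the parameters $\sigma$ for which the line is in $\mathcal N$ and
$$\operatorname{vol}G_{j,\delta}(\omega+\sigma w_j)>\Theta\delta$$
for some rational $\delta\le\delta_0$. By the Vitali covering lemma, there is a disjoint family of the associated intervals $[\sigma_i-\delta_i,\sigma_i+\delta_i]$ whose fivefold enlargements cover these parameters. By (9), the corresponding subsets of $\mathcal X$ are disjoint. Hence $\Theta\sum_i\delta_i\le\operatorname{vol}\mathcal X$, and the parameters considered have measure at most $10\operatorname{vol}(\mathcal X)/\Theta$.

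Let $\Theta\to\infty$. On every such line, the supremum of $\operatorname{vol}G_{j,\delta}/\delta$ over rational $\delta$ is finite almost everywhere. Fubini's theorem and a sum over $j$ give the theorem for rational $\delta$. The monotonicity of $G_\delta$ gives it for all small $\delta$. ∎

**Remark 1.** The proof of Lemma 1 places the $\delta$-neighborhood of $\partial\mathcal S^*$ inside $G_{C\delta}$. Thus, for almost every $(f,c)$, this boundary has finite $(n-1)$-dimensional upper Minkowski content.

## V. Optimal learning rates

**Theorem 2 (Upper bounds).** Under Assumption 1, the following hold for almost every $(f,c)$, with constants depending on $(f,c)$ and $R$.

(i) Under the error bound of Proposition 1, iteration (2) returns an SACBF with loss $O(\varepsilon)$ and $\operatorname{vol}(\mathcal S^*\setminus\mathcal S_Q)=O(\varepsilon)$.

(ii) If $\|f\|_{C^s}\le R$, adaptive sampling with a budget of $K$ transitions returns an SACBF with loss $O(K^{-s/(d-1)})$. The grid version has loss $O(K^{-s/d})$.

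*Proof.* By Theorem 1 and Lemma 1, the $\delta$-neighborhood of $\Gamma_\delta$ has volume $O(\delta)$. Part (i) follows from Proposition 1.

For large $k$ we have $2\varepsilon_k\le\eta_k$. By Proposition 2, the cells sampled for stage $k+1$ lie in the $\eta_k$-neighborhood of $\Gamma_{\eta_k}$. Their number is thus $O(\eta_k^{1-d})$. Since $d\ge2$, stages $0,\dots,k$ use $O(\eta_k^{1-d})$ samples in total. The grid version uses $O(\eta_k^{-d})$. In both versions the loss at stage $k$ is at most $\operatorname{vol}\Gamma_{2\varepsilon_k}=O(\eta_k^s)$. ∎

Call a learner *sound* if it returns an SACBF for every $f\in\mathcal F$ with $\|f\|_{C^s}\le R$. A randomized learner must do so for every outcome of its randomness. Call the maximal filter *nontrivial* if some closed axis-parallel cube $P\subset\{h<c\}\times\operatorname{int}U$ satisfies $0<\operatorname{vol}(P\cap\mathcal A^*)<\operatorname{vol}P$.

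**Theorem 3 (Lower bounds).** Under Assumption 1, suppose that $\|f\|_{C^s}<R$ and that the maximal filter is nontrivial.

(i) Every sound learner that uses $K$ transitions has loss $\Omega(K^{-s/(d-1)})$ on $f$ itself.

(ii) Fix a $C^s$-neighborhood of $f$. Every sound learner whose $K$ sample locations are chosen in advance, possibly at random, has expected loss $\Omega(K^{-s/d})$ on some system in that neighborhood.

The constants do not depend on the learner.

*Proof.* The indicator of $\mathcal A^*$ is not almost everywhere constant on $P$. By Fubini's theorem, there are an axis, a number $\alpha>0$, and a family of segments across $P$ parallel to that axis with the following properties. The family has $(d-1)$-dimensional measure $\mu>0$. Each segment contains a point outside $\mathcal A^*$ and meets $\mathcal A^*$ in length at least $\alpha$.

Put
$$\mathcal E_\delta=\{z\in P\cap\mathcal A^*:\operatorname{dist}(z,P\setminus\mathcal A^*)<\delta\}.$$
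Each segment meets $\mathcal E_\delta$ in length at least $\min(\alpha,\delta)$. Indeed, the distance function is 1-Lipschitz, and on the segment it either stays below $\delta$ or takes every value in $(0,\delta)$.

We now use the classical bump-function argument [19]. Let $z\in\mathcal E_\delta$ be farther than $\eta\le1$ from all samples, where $\delta=b\eta^s$ and $b>0$ is a small constant. Choose $z'\in P\setminus\mathcal A^*$ with $|z'-z|<\delta$. Add to $f$ a bump supported in $\mathbb B(z,\eta)$, with value $f(z')-f(z)$ at $z$ and $C^s$ norm $O(b)$.

The new system is admissible and produces the same data, and hence the same output. It maps $z$ to $f(z')$, which lies outside $\mathcal S^*(f)\supseteq\mathcal S_Q$. Soundness therefore forces $z\notin\mathcal A_Q$.

*(i)* Take $\eta=b'K^{-1/(d-1)}$, with $b'$ so small that $K(2\eta)^{d-1}\le\mu/2$. Segments of total measure at least $\mu/2$ avoid all the $\eta$-balls around the samples. The loss is thus at least $\mu\min(\alpha,b\eta^s)/2$.

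*(ii)* For $w=(w_x,w_u)$ in a small ball $W$, define
$$\phi_w(x)=x+\chi(x)w_x,\qquad\psi_w(u)=u+\chi'(u)w_u.$$
Here $\chi,\chi'$ are smooth, equal to one on the projections of $P$, and compactly supported in $\{h<c\}$ and $\operatorname{int}U$, respectively. The systems
$$f^w=\phi_w\circ f\circ(\phi_w^{-1}\times\psi_w^{-1})$$
lie in the given neighborhood. Their maximal filters coincide with $\mathcal A^*+w$ on $P+w$. The bump argument applies uniformly to $f^w$ and $\mathcal E_\delta+w$.

Draw $w$ uniformly from $W$, and take $\eta=b'K^{-1/d}$ with $K(2\eta)^d\le\operatorname{vol}(W)/2$. Each point $z+w$ is farther than $\eta$ from all samples with probability at least $1/2$. The average loss is therefore at least $\mu\min(\alpha,b\eta^s)/2$, and some $w$ attains this bound. ∎

**Remark 2.** For small $W$ and $\delta$, we have $G_\delta(f^w)\subseteq\phi_w(G_{2\delta}(f))$. Hence, if $f$ satisfies the bound of Theorem 1, all the $f^w$ satisfy it uniformly. Adaptive sampling then achieves the faster rate on the same family on which non-adaptive sampling cannot.

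## VI. Discussion

**Comparison of direct and indirect learning:** The direct approach of [1] is motivated by the compounding of identification and certificate errors. In our setting, this does not affect the exponent when the samples are fixed in advance: the grid version identifies a model first and matches Theorem 3(ii). The gain comes from letting the safety problem choose the samples. Guaranteeing uniform accuracy $\varepsilon$ for $f$ takes on the order of $\varepsilon^{-d/s}$ samples, even adaptively [19]. A filter with loss $\varepsilon$ typically needs only $O(\varepsilon^{-(d-1)/s})$.

**Comparison with existing work on SACBF-based safety:** The guarantees in [1] start from a given expert or barrier function, and their tightening grows without bound as its rate parameter $\beta$ tends to one. Theorem 2(i) needs neither object and measures the loss against the maximal filter. It is consistent with the trilemma of [4], because iteration (2) is not a stationary contractive backup.

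**Comparison with invariant set computation:** The stopping rule in Section III-A comes from [10], and [11] obtains inner approximations under an assumed margin. The new ingredient is Theorem 1, which bounds what the margin costs. It allows uncontrollable linearizations, saturated inputs, and active, nonsmooth state constraints.

**Limitations:** The constants are not uniform over systems, and we do not estimate them. A particular nominal model may be exceptional, and the perturbations in Definition 3 need not preserve structure such as being affine in the input. This affects only the loss, since Propositions 1 and 2 guarantee safety on every system. We count samples and treat the set operations as exact. The samples are noise-free and may violate the constraints. The uniform regression bound in Proposition 1 is an assumption on the function approximator.

## VII. Case study

We use two scalar systems with $h(x)=|x|$ to show which features of Theorem 1 are necessary.

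### A. An exceptional system

Let $f(x,u)=x+u^2$ and $c>0$. The input $u=0$ keeps every state fixed, so $\mathcal S^*=[-c,c]$. A constant positive disturbance defeats every controller, so $\mathcal S^-_\delta=\emptyset$ for all $\delta>0$. Hence "almost every" cannot be replaced by "every".

The example also shows the mechanism of Proposition 3. Each step with $u=0$ and $|x|<c$ is a fold that can correct errors only to the right. For small $r$, the system $f-r$ keeps $[-c,c]$ invariant against disturbances of size $r$, using $u^2=\max\{0,2r-c-x\}$.

### B. Sharpness and the role of the inputs

Let $f(x,u)=3x+u$ and $c>1/2$. For small $\delta$,
$$\mathcal S^\pm_\delta=\big[-(1\pm\delta)/2,\ (1\pm\delta)/2\big].$$
The gap has volume exactly $2\delta$, and the maximal filter is nontrivial.

Now replace $U$ by $\{-1,1\}$. The maximal safe set becomes the middle-thirds Cantor set on $[-1/2,1/2]$. The robust safe set is empty, and the gap has volume $\Omega(\delta^{1-\log2/\log3})$. A Cantor set of positive dimension persists under small $C^1$ perturbations. Theorem 1 therefore fails on an open set of systems with this finite input set.

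## VIII. Conclusions and future work

For almost every smooth, locally invertible system with box-constrained inputs, and almost every constraint level, the maximal safe set depends linearly in volume on persistent errors. This yields a terminating value-based method for learning valid SACBFs and the optimal sample exponents for learning nontrivial maximal filters. Open directions include noisy samples, perturbations that preserve model structure, and rates for the closed-loop cost.

## References

[1] K. He, S. Shi, T. van den Boom, and B. De Schutter, "Learning state-action control barrier functions for model-free control under constraints," arXiv:2505.15515, 2025.

[2] K. He, S. Shi, T. van den Boom, and B. De Schutter, "State-action control barrier functions: Imposing safety on learning-based control with low online computational costs," *IEEE Trans. Autom. Control*, vol. 71, 2026.

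[3] J. F. Fisac, N. F. Lugovoy, V. Rubies-Royo, S. Ghosh, and C. J. Tomlin, "Bridging Hamilton-Jacobi safety analysis and reinforcement learning," in *Proc. ICRA*, 2019.

[4] S. Theiler and Y. Kantaros, "Pick two: Soundness, depth, and contraction in learned Hamilton-Jacobi safety values," arXiv:2612.35355, 2026.

[5] M. Hess *et al.*, "How and why to train your control barrier-value function," arXiv:2612.06244, 2026.

[6] N. A. Rao, R. K. Jayanth, B. Eysenbach, and J. F. Fisac, "A unified Bellman operator for safety-critical reinforcement learning," arXiv:2610.12420, 2026.

[7] P. Saint-Pierre, "Approximation of the viability kernel," *Appl. Math. Optim.*, vol. 29, 1994.

[8] J. Rieger, "Shadowing and the viability kernel algorithm," *Appl. Math. Optim.*, vol. 60, 2009.

[9] A. Böhm, "The viability kernel algorithm: Convergence and application," Diploma thesis, TU Wien, 2016.

[10] M. Rungger and P. Tabuada, "Computing robust controlled invariant sets of linear systems," *IEEE Trans. Autom. Control*, vol. 62, 2017.

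[11] Y. Li and J. Liu, "Invariance control synthesis for switched systems: An interval analysis approach," arXiv:1608.08683, 2016.

[12] B. R. Hunt, T. Sauer, and J. A. Yorke, "Prevalence: A translation-invariant 'almost every' on infinite-dimensional spaces," *Bull. Amer. Math. Soc.*, vol. 27, 1992.

[13] I. Alvarez, R. de Aldama, S. Martin, and R. Reuillon, "Assessing the resilience of socio-ecosystems: Coupling viability theory and active learning with kd-trees. Application to bilingual societies," in *Proc. IJCAI*, 2013.

[14] R. M. Castro and R. D. Nowak, "Minimax bounds for active learning," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[15] T. Sauer, J. A. Yorke, and M. Casdagli, "Embedology," *J. Stat. Phys.*, vol. 65, 1991.

[16] Y. Chitour, F. Jean, and E. Trélat, "Singular trajectories of control-affine systems," *SIAM J. Control Optim.*, vol. 47, 2008.

[17] A. A. Agrachev and Y. L. Sachkov, *Control Theory from the Geometric Viewpoint*. Springer, 2004.

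[18] J. N. Mather, "Action minimizing invariant measures for positive definite Lagrangian systems," *Math. Z.*, vol. 207, 1991.

[19] E. Novak, *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer, 1988.
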